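\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cco}{C_{\mathrm{co}}}
\newcommand{\RGP}{R_{\mathrm{GP}}}

\begin{document}

\title{A Converse for Broadcast Channels with Receiver Message Side Information and Noncausal State, and the Capacity Region of Mostly Stuck Memories with Two Readers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a converse for discrete memoryless broadcast channels with receiver message side information (BCSI) whose state is known noncausally at the encoder. For two receivers, without any degradedness assumption, we prove $2R_0+R_1+R_2\le \Cco+\RGP$. Here $\Cco$ is the capacity with cooperating receivers and $\RGP$ is the common rate of the single-auxiliary Gelfand-Pinsker scheme. Hence no code for a common message closes more than half of the gap between $\RGP$ and $\Cco$, and we show that one half cannot be lowered. We then take the memory with stuck faults that Sima and Chen used to show the gain of layered coding, and replace its nested readers by two arbitrary deterministic readers. Every stuck value is assumed to have positive probability. When the fault probability exceeds an explicit threshold smaller than one, we determine the capacity region and achieve it by polar codes without chaining. In this regime only the G\'acs-K\"orner common part of the readings supports network coding. If there is none, side information is useless and a common message costs as much as two private ones, even when each reader misses only one bit of a large cell. For every fault probability in $(0,1)$, we characterize when both readers can have their single-user capacities at once. The results on memories extend to more readers under a connectivity condition.
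\end{abstract}

\section{Introduction}
Gelfand and Pinsker \cite{gp} found the capacity of a channel whose state sequence is known in advance to the encoder. The model grew out of memories with stuck cells \cite{kt,he}, where a writer who knows the faults loses nothing from the reader's ignorance of them. A similar absence of loss occurs in broadcast channels with receiver message side information (BCSI), in which each receiver knows the private message of the other. Without state, the capacity region of BCSI is described by $R_0+R_k\le I(X;Y_k)$, $k=1,2$ \cite{ks}. The receivers interact only through the input distribution, and there is no constraint on the sum of their rates.

BCSI with noncausal state combines the two models. Oechtering and Skoglund \cite{os} studied it with a single Gelfand-Pinsker auxiliary variable. Sima and Chen \cite{sc} proposed polar codes for a larger region with two superposed auxiliaries, and identified this region as the capacity region of degraded channels. It is again free of a sum-rate constraint. Their example is a four-level memory with stuck faults, in which one reader sees the cell and the other sees a blurred version of it. Both readers obtain their single-user capacities simultaneously. For a common message alone, the single-auxiliary rate had been improved by Nair, El Gamal, and Chia \cite{nec} and by Piantanida and Shamai \cite{ps}, who also solved the degraded case. Asadi, Ong, and Johnson \cite{aoj} gave a general inner bound with message side information. The inner bounds in \cite{nec,aoj} use Marton coding and do contain a sum-rate constraint, in which the common rate is counted twice.

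Less is known about converses for channels that are not degraded. Deterministic and semideterministic channels with state have been solved for private messages without side information \cite{km,lw}. The converses in the deterministic and Gaussian classes of \cite{nec} treat one receiver at a time. Khisti, Erez, Lapidoth, and Wornell \cite{kelw} obtained converses that couple the receivers, for additive channels in which each receiver has its own interference. They also point to earlier work on multicasting with defects. When two readers quantize the same faulty cell, as in the examples below, we know of no earlier bound on the common-message capacity that is smaller than both single-user capacities.

In this paper we ask how far any scheme can go beyond the single-auxiliary rate, and how far the example of \cite{sc} extends. For every finite-alphabet BCSI with noncausal state and two receivers, we prove
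\begin{equation}\label{eq:intro}
2R_0+R_1+R_2\le \Cco+\RGP ,
\end{equation}
where $\Cco$ is the capacity with cooperating receivers and $\RGP$ is the single-auxiliary common rate. The resulting bound $(\Cco+\RGP)/2$ on the common-message capacity is asymptotically attained for every limiting value of $\RGP/\Cco$.

We then consider a memory whose cells are stuck with probability $p$, every stuck value being possible, and two readers who see arbitrary functions $Y_1,Y_2$ of each cell. For all $p$ above an explicit threshold, the capacity region is shown to be
\[
R_0+R_k\le (1-p)H(Y_k),\qquad 2R_0+R_1+R_2\le (1-p)\big[H(Y_1,Y_2)+H(J)\big],
\]
with a union over the distribution of the written symbol. Here $J$ is the G\'acs-K\"orner common part \cite{gk} of the readings. Thus the sum-rate constraint of \cite{nec,aoj} is necessary on these channels, and correlation between the readings is of no use beyond their common part. On a family of examples, the allowed range of $1-p$ has the right order in the alphabet size. For smaller $p$ our bounds do not meet in general. They still decide, for every $0<p<1$, whether both single-user capacities can be achieved together. The results on memories hold for $K$ readers under a connectivity condition that is automatic for $K=2$.

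The converse follows the auxiliary receiver approach of Gohari and Nair \cite{gn}. Our auxiliary receiver sees, at each time, all outputs except a randomly chosen one. This way of making variables conditionally independent comes from proofs of parallel repetition \cite{raz}, and a connectivity condition like ours appears in the multiplayer version \cite{dhvy}. The step that gives exact capacity regions is a single-letter inequality, which shows that on a mostly stuck memory the auxiliary receiver adds only the common part to the sum rate. The new content of our capacity results is the converse. For two readers, achievability by random codes follows from \cite{aoj}, and our polar codes adapt those of Goela, Abbe, and Gastpar \cite{gag} for deterministic broadcast channels.

Section II introduces the models and notations. The general bound is proved in Section III. Section IV treats memories with stuck faults and shows that the general bound is sharp. Section V concludes the paper.

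\section{Models and Notations}
\subsection{Channel Model}
We write $[n]=\{1,\ldots,n\}$, $X^{1:n}=(X^1,\ldots,X^n)$, and $Y_A=(Y_k:k\in A)$. All alphabets are finite, including those of auxiliary variables. Information is measured in bits unless stated otherwise.

A $K$-receiver BCSI with noncausal state is a memoryless channel $P_{Y_1,\ldots,Y_K|X,S}$ with i.i.d.\ states of pmf $P_S$. The messages $M_k\in[2^{nR_k}]$, $0\le k\le K$, are uniform and independent of each other and of the states. The encoder maps $M=(M_0,\ldots,M_K)$ and $S^{1:n}$ to $X^{1:n}$. Receiver $k\in[K]$ observes $Y_k^{1:n}$, knows $M_l$ for all $l\in[K]\setminus\{k\}$, and decodes $(M_0,M_k)$. The capacity region $\mathcal C$ is the closure of the set of rate tuples for which the average error probability can be made to vanish. The common-message capacity $C_0$ is the largest $R_0$ in $\mathcal C$.

The single-user capacities \cite{gp} are $C_k=\sup\,[I(V;Y_k)-I(V;S)]$, the supremum being over $P_{V,X|S}$. For $K=2$ we also define, with the same range,
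\begin{equation}
\Cco=\sup\,[I(V;Y_1,Y_2)-I(V;S)],\qquad
\RGP=\sup\,\min_{k=1,2}\,[I(V;Y_k)-I(V;S)].
\end{equation}
It is known that $\RGP\le C_0\le\min\{C_1,C_2\}\le \Cco$ \cite{nec}. The region of \cite{sc} has the form
\begin{equation}\label{eq:sc}
R_0+R_1\le I(V_1,V_2;Y_1)-I(V_1,V_2;S),\qquad R_0+R_2\le I(V_1;Y_2)-I(V_1;S).
\end{equation}

\subsection{Memory with Stuck Faults}
Let $\mathcal X$ be an alphabet of cell levels and $\mathcal S=\mathcal X\cup\{\circ\}$, where $\circ$ denotes a working cell. Fix $0<p<1$ and a pmf $\sigma$ on $\mathcal X$ with $\sigma_{\min}=\min_x\sigma(x)>0$. Set
\[
\eta=1-p,\qquad P_S(\circ)=\eta,\qquad P_S(x)=p\,\sigma(x),\quad x\in\mathcal X.
\]
The content of the cell is $T=X$ if $S=\circ$, and $T=S$ otherwise. Reader $k$ observes $Y_k=\phi_k(T)$, where $\phi_k$ maps $\mathcal X$ onto $\mathcal Y_k$. The channel to reader $k$ is deterministic, so $C_k=\max H(Y_k|S)=\eta\log|\mathcal Y_k|$ \cite{ek}.

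Call two tuples \emph{adjacent} if they differ in exactly one coordinate. For $A\subseteq[K]$ with $|A|\ge2$, let $\Gamma_A$ be the resulting graph on $\{(\phi_k(x))_{k\in A}:x\in\mathcal X\}$. Let $J$ be the connected component of $\Gamma_{[K]}$ that contains $(Y_1,\ldots,Y_K)$. Let $d\ge1$ be an upper bound on the diameters of these components; $d=|\mathcal X|$ is always allowed.

We say that the readers are \emph{linked} if $J$ is a function of each single $Y_k$. Two readers are always linked, because two pairs that share a coordinate are equal or adjacent. In this case $J$ is the G\'acs-K\"orner common part of $Y_1$ and $Y_2$. Any number of readers are linked if $\Gamma_{[K]}$ is connected.

For linked readers, the components of every $\Gamma_A$ are the level sets of $J$ and have diameter at most $d$. Indeed, adjacent vertices of $\Gamma_A$ share a coordinate and hence the value of $J$. Conversely, two vertices with the same $J$ lift to one component of $\Gamma_{[K]}$, and a path there projects to a walk in $\Gamma_A$ that is no longer.

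\subsection{Polarization}
For $n$ a power of two, let $G_n=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes\log n}$. We use the following form of source polarization. It is \cite[Theorem 1]{hy} combined with the entropy bounds for the Bhattacharyya parameter in \cite[Proposition 2]{arikan}.
\begin{proposition}\label{prop:polar}
Let $(B^{1:n},N^{1:n})$ be i.i.d.\ copies of $(B,N)$, with $B$ binary, and let $U^{1:n}=B^{1:n}G_n$. For $0<\beta<\frac12$,
\[
\lim_{n\to\infty}\frac1n\big|\{i\in[n]:H(U^i|U^{1:i-1},N^{1:n})\ge1-2^{-n^\beta}\}\big|=H(B|N).
\]
\end{proposition}

\section{A Sum-Rate Bound for BCSI with Noncausal State}
In this section the channel is arbitrary. The following theorem bounds its sum rate by the sum of the two expressions in \eqref{eq:sc}, evaluated for a degraded pair of receivers. The stronger one sees both outputs, and the weaker one sees one output chosen at random.
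\begin{theorem}\label{thm:sum}
For a two-receiver BCSI with noncausal state, every $(R_0,R_1,R_2)\in\mathcal C$ and every $t\in[0,1]$ satisfy
\begin{equation}\label{eq:sum}
\begin{split}
2R_0+R_1+R_2\le\sup_{P_{V_1,V_2,X|S}}\big[&I(V_1,V_2;Y_1,Y_2)-I(V_1,V_2;S)\\
&+tI(V_1;Y_1)+(1-t)I(V_1;Y_2)-I(V_1;S)\big].
\end{split}
\end{equation}
Consequently \eqref{eq:intro} holds, and $C_0\le\frac12(\Cco+\RGP)$.
\end{theorem}
\begin{remark}
The region $\mathcal C$ depends only on the two marginal channels. Hence $\Cco$ may be minimized over all joint channels with these marginals.
\end{remark}
\begin{remark}
The example of \cite{sc} has $\Cco=2\eta$ and $\RGP=\eta$, and $(0,2\eta,\eta)\in\mathcal C$. It meets \eqref{eq:intro} with equality.
\end{remark}

The remainder of this section proves Theorem \ref{thm:sum}. We state the main step for any number of receivers, since it is used again in Section IV. Given a code of length $n$, let $Q$ be uniform on $[n]$ and independent of everything else, and write $(S,X,Y_k)=(S^Q,X^Q,Y_k^Q)$.
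\begin{lemma}\label{lem:switch}
Fix an encoder, a set $A\subseteq[K]$ of size $a\ge2$, and a pmf $P_L$ on $A$. There are random variables $V_1,V_2$, with $(V_1,V_2)\to(X,S)\to Y_A$ a Markov chain, such that
\begin{equation}\label{eq:switch}
\frac1n\sum_{k\in A}I(M;Y_k^{1:n})\le I(V_1,V_2;Y_A)-I(V_1,V_2;S)+(a-1)\big[I(V_1;Z)-I(V_1;S)\big].
\end{equation}
Here $Z=(L,Y_{A\setminus\{L\}})$, and $L\sim P_L$ is independent of $(V_1,V_2,S,X,Y_A)$.
\end{lemma}
\begin{IEEEproof}
Draw $L^{1:n}$ i.i.d.\ from $P_L$, independently of everything else. Define
\[
Z^i=(L^i,Y^i_{A\setminus\{L^i\}}),\qquad \bar Y^i=(L^i,Y_A^i),
\]
and put $(L,Z,\bar Y)=(L^Q,Z^Q,\bar Y^Q)$. For each $k\in A$,
\begin{equation}\label{eq:each}
\begin{split}
I(M;Y_k^{1:n})&\le I(M;Y_k^{1:n},Z^{1:n})\\
&\le nH(Z)+nH(Y_k|Z)-H(Z^{1:n}|M)-H(Y_k^{1:n}|Z^{1:n},M).
\end{split}
\end{equation}
Each value of $Z$ leaves at most one output undetermined, which gives the equality in
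\[
\sum_{k\in A}H(Y_k|Z)=H(Y_A|Z),\qquad
\sum_{k\in A}H(Y_k^{1:n}|Z^{1:n},M)\ge H(Y_A^{1:n}|Z^{1:n},M).
\]
The pair $(Y_A^i,Z^i)$ is equivalent to $\bar Y^i$. Summing \eqref{eq:each} over $k$, we obtain
\begin{equation}\label{eq:multi}
\sum_{k\in A}I(M;Y_k^{1:n})\le\big[nH(\bar Y)-H(\bar Y^{1:n}|M)\big]+(a-1)\big[nH(Z)-H(Z^{1:n}|M)\big].
\end{equation}

Both brackets are treated as in the Gelfand-Pinsker converse. For any sequence $N^{1:n}$, let $V^i=(M,N^{1:i-1},S^{i+1:n})$. Then
\[
\begin{split}
H(N^{1:n}|M)&=\sum_{i}\big[H(N^i|V^i)+I(S^{i+1:n};N^i|M,N^{1:i-1})\big]\\
&=\sum_{i}\big[H(N^i|V^i)+I(N^{1:i-1};S^i|M,S^{i+1:n})\big]
=\sum_{i}\big[H(N^i|V^i)+I(V^i;S^i)\big].
\end{split}
\]
The second step is the Csisz\'ar sum identity \cite{ek}, and the third holds because $S^i$ is independent of $(M,S^{i+1:n})$. Since $S$ is independent of $Q$, the variable $V=(Q,V^Q)$ satisfies
\begin{equation}\label{eq:gpid}
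nH(N^Q)-H(N^{1:n}|M)=n\big[I(V;N^Q)-I(V;S)\big].
\end{equation}
Set $V_1=(Q,M,Z^{1:Q-1},S^{Q+1:n})$ and $V_2=Y_A^{1:Q-1}$. In \eqref{eq:gpid}, $V$ equals $V_1$ when $N=Z$, and is equivalent to $(V_1,V_2)$ when $N=\bar Y$. The Markov chain follows from memorylessness. The variables $V_1,V_2$ involve only the indices $L^i$ with $i<Q$, so $L$ has the stated independence. In particular $I(V_1,V_2;\bar Y)=I(V_1,V_2;Y_A)$, and \eqref{eq:multi} becomes \eqref{eq:switch}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sum}]
For codes with vanishing error probability, Fano's inequality gives $\epsilon_n\to0$ with
\begin{equation}\label{eq:fano}
n(R_0+R_k-\epsilon_n)\le I\big(M_0,M_k;Y_k^{1:n}\,\big|\,M_{[K]\setminus\{k\}}\big)\le I(M;Y_k^{1:n}).
\end{equation}
Apply Lemma \ref{lem:switch} with $A=\{1,2\}$ and $P_L(2)=t$. Then $I(V_1;Z)=tI(V_1;Y_1)+(1-t)I(V_1;Y_2)$, and \eqref{eq:sum} follows.

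The first line of the bracket in \eqref{eq:sum} is at most $\Cco$. To bound the second, let $\mathcal B$ be the set of $(b_1,b_2)\in\mathbb R^2$ such that $b_k\le I(V;Y_k)-I(V;S)$, $k=1,2$, for some $P_{V,X|S}$. This set is convex, since a time-sharing variable independent of $S$ can be included in $V$. It does not meet the open quadrant $(\RGP,\infty)^2$. A line separating the two sets has a nonnegative normal, which we scale to $(t,1-t)$. Then $tb_1+(1-t)b_2\le \RGP$ on $\mathcal B$. For this $t$, \eqref{eq:sum} implies \eqref{eq:intro}.
\end{IEEEproof}

\section{Memory with Stuck Faults and Several Readers}
We now turn to the memory of Section II-B. For a pmf $\xi$ on $\mathcal X$, let $H_\xi$ denote entropy computed with $T\sim\xi$, and define
\[
\Delta_\xi(A)=\sum_{k\in A}H_\xi(Y_k|J)-H_\xi(Y_A|J)\ge0 .
\]
For $0\le\tau\le\eta$, let $\mathcal R(\tau)$ be the set of nonnegative rate tuples such that, for some $\xi$,
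\begin{equation}\label{eq:region}
\sum_{k\in A}(R_0+R_k)\le\eta\sum_{k\in A}H_\xi(Y_k)-\tau\Delta_\xi(A)\qquad\text{for all nonempty }A\subseteq[K].
\end{equation}
For linked readers we have
\begin{equation}\label{eq:delta}
\sum_{k\in A}H_\xi(Y_k)-\Delta_\xi(A)=H_\xi(Y_A)+(|A|-1)H_\xi(J).
\end{equation}
\begin{theorem}\label{thm:mem}
Consider a memory with stuck faults, with $0<p<1$, $\sigma_{\min}>0$, and $K\ge2$ linked readers. Then
\begin{equation}
\mathcal R(\eta)\subseteq\mathcal C\subseteq\mathcal R(\theta),\qquad\text{where }\ \theta=\min\Big\{\eta,\ \frac{p\,\sigma_{\min}}{K^2d}\Big\}.
\end{equation}
In particular, $\mathcal C=\mathcal R(\eta)$ whenever
\begin{equation}\label{eq:threshold}
\frac{1-p}{p}\le\frac{\sigma_{\min}}{K^2d}.
\end{equation}
Every point of $\mathcal R(\eta)$ can be approached arbitrarily closely by time sharing among a fixed number of polar codes of length $n$, with complexity $O(n\log n)$ and error probability $O(2^{-n^\beta})$ for any $0<\beta<\frac12$.
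\end{theorem}

For two readers, \eqref{eq:delta} turns the theorem into the following statement.
\begin{corollary}\label{cor:two}
For any two readers, if $(1-p)/p\le\sigma_{\min}/(4d)$, then $\mathcal C$ is the union over $\xi$ of the regions
\begin{equation}\label{eq:two}
\begin{gathered}
R_0+R_1\le\eta H_\xi(Y_1),\qquad R_0+R_2\le\eta H_\xi(Y_2),\\
2R_0+R_1+R_2\le\eta\big[H_\xi(Y_1,Y_2)+H_\xi(J)\big].
\end{gathered}
\end{equation}
\end{corollary}
\begin{corollary}\label{cor:corner}
For linked readers and any $0<p<1$, the point $(0,C_1,\ldots,C_K)$ lies in $\mathcal C$ if and only if some $\xi$ makes every $Y_k$ uniform and makes $Y_1,\ldots,Y_K$ conditionally independent given $J$.
\end{corollary}
\begin{IEEEproof}
Let $\tau>0$. At this point, the constraints \eqref{eq:region} with $|A|=1$ say that every $Y_k$ is uniform. The others then say that $\Delta_\xi(A)=0$ for all $A$. Thus membership in $\mathcal R(\tau)$ is equivalent to the stated condition, both for $\tau=\eta$ and for $\tau=\theta$.
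\end{IEEEproof}
\begin{remark}
If $Y_2$ is a function of $Y_1$, as in \cite[Proposition 4]{sc}, then $J=Y_2$ and $\Delta_\xi=0$, so the two bounds of Theorem \ref{thm:mem} agree for every $p$. Conditional independence given a common part was noted in \cite[Section IV-A]{nec} as a sufficient condition for meeting the single-user bounds. Corollary \ref{cor:corner} shows that on these memories it is also necessary for achieving all single-user capacities at once, however rare the faults are.
\end{remark}
\begin{remark}
If $\Gamma_{[K]}$ is connected, then $J$ is constant and our codes use no side information. Under \eqref{eq:threshold} the capacity region is therefore the same with and without it, and it is optimal to write a separate copy of $M_0$ for each reader.
\end{remark}

As an example, let $\mathcal X=\mathbb Z_q$ with $q\ge4$ even, and let $\sigma$ be uniform. Reader $1$ learns which pair $\{2i,2i+1\}$ contains $T$, and reader $2$ learns which pair $\{2i-1,2i\}$ contains $T$. We call these the \emph{staggered readers}. Each misses one bit of the cell, so $C_1=C_2=\eta\log(q/2)$. The next proposition shows that the common-message capacity is only about half of this for large $q$ and small $\eta$. It also shows that \eqref{eq:threshold} cannot be relaxed by more than a constant factor on this family.
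\begin{proposition}\label{prop:stag}
Consider the staggered readers with $q\ge6$. If $\eta\le1/(2q^2+1)$, then $C_0=\frac{\eta}{2}\log q$. If $\eta>\tan^2(\pi/q)$, then $C_0>\frac\eta2\log q$, and hence $\mathcal C\ne\mathcal R(\eta)$.
\end{proposition}
\begin{IEEEproof}
The pair $(Y_1,Y_2)$ determines $T$, and $\Gamma_{\{1,2\}}$ is a cycle of length $q$. So $J$ is constant and $d=q/2$. The uniform $\xi$ maximizes all three bounds in \eqref{eq:two}, and the largest $R_0$ in $\mathcal R(\eta)$ is $\frac\eta2\log q$. The first claim now follows from Corollary \ref{cor:two}.

For the second claim we use \cite[Theorem 1]{nec}. It states that, for every $P_{W,U_1,U_2|S}$ and every function $x(w,u_1,u_2,s)$,
\[
C_0\ge\min\Big\{\alpha_1,\ \alpha_2,\ \tfrac12\big[\alpha_1+\alpha_2-I(U_1;U_2|W,S)\big]\Big\},\qquad \alpha_k=I(W,U_k;Y_k)-I(W,U_k;S).
\]
Let $T$ be uniform on working cells, and take $U_k=\phi_k(T)$ and $X=T$. We compute in nats. Since $\alpha_k=I(W;Y_k)-I(W;S)+H(Y_k|W,S)$, twice the third term equals
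\begin{equation}\label{eq:third}
\eta\ln q+I(W;Y_1)+I(W;Y_2)-I(W;S)-I(W;S,T).
\end{equation}
Let $g(x)=\sqrt2\cos(2\pi x/q)$. Put $\psi=2g(T)$ if $S=\circ$ and $\psi=g(T)$ otherwise. For small $\epsilon>0$, let $W\in\{-1,1\}$ have $\Pr\{W=w|S,T\}=\frac12(1+w\epsilon\psi)$. Since $\E\psi=0$, every function $N$ of $(S,T)$ satisfies
\[
I(W;N)=\tfrac{\epsilon^2}{2}\,\E\big[\E[\psi|N]^2\big]+O(\epsilon^3).
\]
The expectation is $p$ for $N=S$ and $p+4\eta$ for $N=(S,T)$. Moreover $\E[\psi|T]=(1+\eta)g(T)$, and the average of $g$ over $\{x,x+1\}$ is $\sqrt2\cos(\pi/q)\cos((2x+1)\pi/q)$. The expectations for $N=Y_1$ and $N=Y_2$ therefore add up to $2(1+\eta)^2\cos^2(\pi/q)$. Hence \eqref{eq:third} equals
\[
\eta\ln q+\epsilon^2(1+\eta)\big[(1+\eta)\cos^2(\pi/q)-1\big]+O(\epsilon^3).
\]
If $\eta>\tan^2(\pi/q)$, this exceeds $\eta\ln q$ for small $\epsilon$. Finally, as $\epsilon\to0$ both $\alpha_k$ tend to $\eta\ln(q/2)$, which exceeds $\frac\eta2\ln q$ for $q\ge6$.
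\end{IEEEproof}

The loss can approach a factor of $K$ with $K$ readers. Let $q\ge2K$ be a multiple of $K$, and take $\phi_k(x)=\lfloor((x+k)\bmod q)/K\rfloor$ on $\mathbb Z_q$. Passing from $x$ to $x+1$ changes exactly one reading, so $\Gamma_{[K]}$ is connected. Under \eqref{eq:threshold} we get $C_0\le\frac\eta K\log q$, whereas $C_k=\eta\log(q/K)$ for every $k$.

The next three subsections prove Theorem \ref{thm:mem}.

\subsection{A Single-Letter Inequality for Mostly Stuck Cells}
We need a comparison of means. Its case $r=2$ is a form of the Shisha-Mond inequality \cite{sm}.
\begin{lemma}\label{lem:means}
Let $f\ge0$ be a random variable with $0\le c_0\le\sqrt f\le c_1$. For every integer $r\ge1$,
\[
(\E f^r)^{1/r}-\E f\le\tfrac{r-1}{2}(c_1-c_0)^2 .
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\E f>0$. Let $\ell_i=\E f^i/\E f^{i-1}$ for $i\ge1$, with $f^0=1$. Dividing the inequality $\E[f^{i-1}(f-c_0^2)(c_1^2-f)]\ge0$ by $\E f^i$ gives
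\[
\ell_{i+1}\le c_0^2+c_1^2-c_0^2c_1^2/\ell_i\le\ell_i+(c_1-c_0)^2,
\]
where we used $\ell_i+c_0^2c_1^2/\ell_i\ge2c_0c_1$. Therefore
\[
(\E f^r)^{1/r}=(\ell_1\cdots\ell_r)^{1/r}\le\frac1r\sum_{i=1}^r\ell_i\le\ell_1+\tfrac{r-1}{2}(c_1-c_0)^2,
\]
and $\ell_1=\E f$.
\end{IEEEproof}

The next lemma bounds the rate of the auxiliary receiver. Its last term is a loss suffered by the cooperating receivers, and it will cancel in \eqref{eq:switch}.
\begin{lemma}\label{lem:key}
Let $V$, $S$, and $Y=(Y_k)_{k\in A}$ be jointly distributed, with $|A|=a\ge2$. Let $\Gamma$ be the adjacency graph on the support of $Y$, and let $J$ be the component containing $Y$. Suppose that
\begin{enumerate}
\item $Y$ is a function of $S$ on the event $\{S\ne\circ\}$, and $\Pr\{S=\circ\}\le\theta$;
\item every component of $\Gamma$ has diameter at most $d$, where $d\ge1$;
\item $\Pr\{Y=y\}\ge\gamma$ for every vertex $y$ that is not isolated.
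\end{enumerate}
Let $L$ be uniform on $A$ and independent of $(V,S,Y)$, and let $Z=(L,Y_{A\setminus\{L\}})$. Then, for every integer $m\ge1$ with $(m+1)\theta\le\gamma/(ad)$,
\begin{equation}\label{eq:key}
I(V;Z)-I(V;S)\le H(J|S)+\frac1m I(V;S|Y).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The claim does not depend on the unit, and we use nats. Two values of $Y$ that are compatible with the same value of $Z$ are equal or adjacent, so $J$ is a function of $Z$. The chain rule gives
\[
\begin{split}
I(V;Z)-I(V;S)&=I(V;J|S)+I(V;Y|J)-I(V;S|J)-I(V;Y|Z),\\
I(V;S|Y)&=I(V;S|J)+I(V;Y|S,J)-I(V;Y|J).
\end{split}
\]
Put $r=m+1$. Since $I(V;J|S)\le H(J|S)$, it suffices to prove
\begin{equation}\label{eq:goal}
r\big[I(V;Y|J)-I(V;S|J)\big]-I(V;Y|S,J)\le m\,I(V;Y|Z).
\end{equation}

Fix a pair $(v,j)$ of positive probability, and let $\pi_j=\Pr\{J=j\}$. Let $P$ be the law of $(S,Y,L)$ given $J=j$, and let $\mu$ be its law given $V=v$ and $J=j$. Define
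\[
\begin{split}
\Phi&=r\big[D(\mu_Y\|P_Y)-D(\mu_S\|P_S)\big]-D(\mu_{Y|S}\|P_{Y|S}\,|\,\mu_S),\\
\Psi&=D(\mu_{Y|Z}\|P_{Y|Z}\,|\,\mu_Z).
\end{split}
\]
The two sides of \eqref{eq:goal} are the averages of $\Phi$ and $m\Psi$ over $(v,j)$. So we only need $\Phi\le m\Psi$. On the component $j$, set
\[
f(y)=\frac{\mu_Y(y)}{P_Y(y)},\qquad h=\sqrt f,\qquad \omega=\max h-\min h.
\]
We compare both $\Phi$ and $\Psi$ with $\omega^2$.

\emph{Upper bound on $\Phi$:} By Jensen's inequality, $\E_\nu\ln g-D(\nu\|\nu')\le\ln\E_{\nu'} g$ for pmfs $\nu,\nu'$ and $g\ge0$. Note that $rD(\mu_Y\|P_Y)=\E_\mu\ln f(Y)^r$. Let $F(s)=\E_P[f(Y)^r|S=s]^{1/r}$. Applying Jensen's inequality first to $Y$ given each value of $S$, and then to $S$, we get
\[
\Phi\le r\big[\E_\mu\ln F(S)-D(\mu_S\|P_S)\big]\le r\ln\E_PF(S)\le r\big(\E_PF(S)-1\big).
\]
Because $\E_Pf(Y)=1$,
\[
\E_PF(S)-1=\sum_sP_S(s)\big(F(s)-\E_P[f(Y)|S=s]\big).
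\]
The terms with $s\ne\circ$ vanish, since $Y$ is then determined by $s$. For $s=\circ$, we have $P_S(\circ)\le\theta/\pi_j$, and Lemma \ref{lem:means} bounds the difference by $m\omega^2/2$. Hence
\begin{equation}\label{eq:upper}
\Phi\le\frac{m(m+1)\theta\,\omega^2}{2\pi_j}.
\end{equation}
If $\omega=0$, this already gives $\Phi\le0\le m\Psi$. Assume from now on that $\omega>0$, so that no vertex of the component is isolated.

\emph{Lower bound on $\Psi$:} Under both $P$ and $\mu$, the index $L$ is uniform and independent of $Y$. With $\bar f(z)=\E_P[f(Y)|Z=z]$, it follows that
\[
\Psi=\sum_{z}P_Z(z)\,\E_P\Big[f(Y)\ln\frac{f(Y)}{\bar f(z)}\,\Big|\,Z=z\Big],
\]
where terms with $f(Y)=0$ are zero. The inequality $\ln u\ge1-1/u$ gives $f\ln(f/\bar f)\ge2f-2h\sqrt{\bar f}$. The conditional expectation of the right side is $2\bar f-2\sqrt{\bar f}\,\E_P[h|z]$, which is at least $\bar f-\E_P[h|z]^2$. Thus
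\begin{equation}\label{eq:var}
\Psi\ge\sum_zP_Z(z)\operatorname{Var}_P\big(h(Y)\,|\,Z=z\big).
\end{equation}
Take a shortest path $y_0,\ldots,y_e$, with $e\le d$, from a minimizer of $h$ to a maximizer. Let $z_i$ consist of the index at which $y_{i-1}$ and $y_i$ differ, together with their other coordinates. The $z_i$ are distinct. Indeed, if $z_i=z_{i'}$ with $i<i'$, then $y_{i-1}$ and $y_{i'}$ are equal or adjacent, and the path is not shortest. For $y\in\{y_{i-1},y_i\}$ we have $P_{Y,Z}(y,z_i)\ge\gamma/(a\pi_j)$. Since $(u-c)^2+(u'-c)^2\ge(u-u')^2/2$ for every $c$, \eqref{eq:var} and the Cauchy-Schwarz inequality yield
\begin{equation}\label{eq:lower}
\Psi\ge\frac{\gamma}{2a\pi_j}\sum_{i=1}^e\big(h(y_i)-h(y_{i-1})\big)^2\ge\frac{\gamma\,\omega^2}{2ad\,\pi_j}.
\end{equation}
As $(m+1)\theta\le\gamma/(ad)$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give $\Phi\le m\Psi$.
\end{IEEEproof}

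\subsection{Proof of the Outer Bound}
Lemma \ref{lem:key} requires working cells to be rare. We reduce to this case by revealing the locations of some of them. Fix a code, and let $\xi$ be the law of $X^Q$ given $S^Q=\circ$. After encoding, mark each working cell independently with probability $1-\theta/\eta$. If cell $i$ is marked, set $\tilde S^i=*$ and $\tilde Y_k^i=*$ for all $k$, where $*$ is a new symbol. Otherwise set $\tilde S^i=S^i$ and $\tilde Y^i_k=Y_k^i$.

The states $\tilde S^i$ are i.i.d.\ and independent of $M$, and they determine the $S^i$. Each $\tilde Y_k^i$ is a function of $(X^i,\tilde S^i)$. Hence our encoder is also an encoder for a memoryless channel with state $\tilde S$ and outputs $\tilde Y_k$, in which $\Pr\{\tilde S=\circ\}=\theta$. The marks ignore the inputs, so $X^Q$ has law $\xi$ on both marked and unmarked working cells. In particular,
\begin{equation}\label{eq:genie}
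I(M;Y_k^{1:n})\le I(M;\tilde Y_k^{1:n})+nH(Y_k|\tilde Y_k)=I(M;\tilde Y_k^{1:n})+n(\eta-\theta)H_\xi(Y_k).
\end{equation}

Let $|A|=a\ge2$, and apply Lemma \ref{lem:switch} to the new channel with uniform $P_L$. The first difference in \eqref{eq:switch} satisfies
\begin{equation}\label{eq:first}
\begin{split}
I(V_1,V_2;\tilde Y_A)-I(V_1,V_2;\tilde S)&=I(V_1,V_2;\tilde Y_A|\tilde S)-I(V_1,V_2;\tilde S|\tilde Y_A)\\
&\le\theta H_\xi(Y_A)-I(V_1;\tilde S|\tilde Y_A).
\end{split}
\end{equation}
The graph on the support of $\tilde Y_A$ is $\Gamma_A$, together with the isolated vertex $(*,\ldots,*)$ when $\theta<\eta$. By Section II-B, the components of $\Gamma_A$ are the level sets of $J$ and have diameter at most $d$. Every vertex of $\Gamma_A$ has probability at least $\gamma=p\sigma_{\min}$. Also $a\theta\le\gamma/(ad)$, because $a\le K$. So Lemma \ref{lem:key} applies with $m=a-1$ and gives
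\begin{equation}\label{eq:second}
(a-1)\big[I(V_1;Z)-I(V_1;\tilde S)\big]\le(a-1)\theta H_\xi(J)+I(V_1;\tilde S|\tilde Y_A).
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} removes the auxiliary variables. With \eqref{eq:switch}, \eqref{eq:delta}, and \eqref{eq:genie}, we obtain
\[
\frac1n\sum_{k\in A}I(M;Y_k^{1:n})\le\eta\sum_{k\in A}H_\xi(Y_k)-\theta\Delta_\xi(A).
\]
This also holds for $A=\{k\}$, since $I(M;Y_k^{1:n})\le H(Y_k^{1:n}|S^{1:n})\le n\eta H_\xi(Y_k)$. The pmf $\xi$ depends on the code but not on $A$. Using \eqref{eq:fano} along a subsequence of codes for which $\xi$ converges, we see that every achievable tuple lies in the closed set $\mathcal R(\theta)$. Hence $\mathcal C\subseteq\mathcal R(\theta)$.

\subsection{Polar Coding Protocol}
Fix $\xi$. We first build one common bit pipe and $K$ private bit pipes, and then assign the messages to them. Let $T\sim\xi$ when $S=\circ$, and $T=S$ otherwise. Write $J,Y_1,\ldots,Y_K$ in binary, and list all their bits in this order as $B_1,\ldots,B_\kappa$. For $n$ i.i.d.\ copies, set $U_l^{1:n}=B_l^{1:n}G_n$, and let $P$ be the joint law of $S^{1:n}$ and all $U_l^{1:n}$. Choose $\beta<\beta'<\frac12$ and define
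\[
\mathcal H_l^{(n)}=\big\{i\in[n]:H(U_l^i\,|\,U_l^{1:i-1},B_1^{1:n},\ldots,B_{l-1}^{1:n},S^{1:n})\ge1-2^{-n^{\beta'}}\big\}.
\]
The sets belonging to the bits of $J$ form the common pipe, and those belonging to the bits of $Y_k$ form private pipe $k$. By Proposition \ref{prop:polar} and the chain rule, their rates tend to
\begin{equation}\label{eq:pipes}
\rho_0=\eta H_\xi(J),\qquad\rho_k=\eta H_\xi(Y_k|J,Y_1,\ldots,Y_{k-1}).
\end{equation}

\emph{Encoding:} For $l=1,\ldots,\kappa$, and for each $l$ in the order $i=1,\ldots,n$, the encoder sets
\[
u_l^i=\begin{cases}
\text{next bit of the pipe}\ \oplus\ \text{a fresh shared uniform bit},& i\in\mathcal H_l^{(n)},\\
\text{a sample from } P(\,\cdot\,|u_l^{1:i-1},b_1^{1:n},\ldots,b_{l-1}^{1:n},s^{1:n}),& i\notin\mathcal H_l^{(n)},
\end{cases}
\]
where $b_l^{1:n}=u_l^{1:n}G_n$. A fair bit is used if the conditioning event has probability zero. In each working cell $i$, the encoder writes a level whose bits are $(b_1^i,\ldots,b_\kappa^i)$, if there is one.

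\emph{Decoding:} Reader $k$ computes the bits of $J^{1:n}$ and $Y_k^{1:n}$ from its readings. It multiplies each bit sequence by $G_n$ and removes the shared bits at the positions $\mathcal H_l^{(n)}$.

Let $\tilde P$ be the law of the states and the bits generated by the encoder. Its successive conditional laws differ from those of $P$ only at the pipe positions, where they are uniform. The chain rule gives $D(P\|\tilde P)\le\kappa n2^{-n^{\beta'}}$. By Pinsker's inequality, the generated sequences lie in the support of $P$ except with probability $O(2^{-n^\beta})$. On that support, every working cell has a valid level, and the bits generated for every stuck cell are those of its stuck value. So reader $k$ recovers the common pipe and private pipe $k$ exactly. The conditional probabilities are computed by the usual recursion in $O(n\log n)$ operations \cite{arikan}. No chaining or pre-communication is needed.

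The readers can be ordered arbitrarily in \eqref{eq:pipes}. Every point of the polymatroid
\begin{equation}\label{eq:poly}
\Big\{(\rho_1,\ldots,\rho_K)\ge0:\ \sum_{k\in A}\rho_k\le\eta H_\xi(Y_A|J)\ \text{ for all }A\Big\}
\end{equation}
is dominated by a convex combination of the resulting rate vectors \cite{edmonds}. Time sharing therefore approaches all these private rates, together with the common rate $\rho_0$.

Now let a rate tuple satisfy \eqref{eq:region} with $\tau=\eta$. By \eqref{eq:delta}, this means $\sum_{k\in A}(R_0+R_k-\rho_0)\le\eta H_\xi(Y_A|J)$ for all $A$. Apply this to the members of $A$ whose terms are positive. Since $H_\xi(Y_A|J)$ is nondecreasing in $A$, the vector with entries $\max\{R_0+R_k-\rho_0,0\}$ lies in \eqref{eq:poly}.

For each $k$, form the bit string $(M_0,M_k)$, padded with zeros if it is shorter than the common pipe. Position $i$ of the common pipe carries the $i$th bit of $M_0$ if there is one. Otherwise it carries the XOR of the $i$th bits of the $K$ strings, from which reader $k$ obtains its own bit by using its side information. The part of string $k$ beyond the length of the common pipe is sent through private pipe $k$. These strings fit after an arbitrarily small reduction of the rates. Finally, the shared bits and the encoder's randomness can be fixed without increasing the average error probability. This completes the proof of Theorem \ref{thm:mem}.

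\subsection{Sharpness of the Sum-Rate Bound}
The same memories show that the bound on $C_0$ in Theorem \ref{thm:sum} is asymptotically tight, on channels where the single-user bound is asymptotically no better than $\Cco$.
\begin{theorem}\label{thm:sharp}
For every $\lambda\in[0,1]$ there is a sequence of two-reader memories with stuck faults along which
\[
\frac{\RGP}{\Cco}\to\lambda,\qquad\frac{C_0}{\Cco}\to\frac{1+\lambda}{2},\qquad\frac{\min\{C_1,C_2\}}{\Cco}\to1 .
\]
\end{theorem}
\begin{IEEEproof}
Let $\mathcal X=[b]\times\mathbb Z_q$, with $q\ge4$ even and $\sigma$ uniform. Both readers see the first coordinate, and they act as the staggered readers on the second. Then $J$ is the first coordinate and $d=q/2$. We have $\Cco=\eta\log(bq)$ and $C_1=C_2=\eta\log(bq/2)$. For all small $\eta$, Corollary \ref{cor:two} gives $C_0=\eta(\log b+\frac12\log q)$.

Taking $V=J$ with uniform inputs shows that $\RGP\ge\eta\log b$. For the other direction, take any $P_{V,X|S}$ and apply Lemma \ref{lem:key} with $a=2$, $\theta=\eta$, $\gamma=p/(bq)$, and $m=\lfloor p/(bq^2\eta)\rfloor-1$, which is positive for small $\eta$. The state is determined by $(Y_1,Y_2)$ and the indicator of $\{S=\circ\}$. So $I(V;S|Y_1,Y_2)$ is at most the binary entropy $h_2(\eta)$, and
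\begin{equation}\label{eq:avg}
\tfrac12I(V;Y_1)+\tfrac12I(V;Y_2)-I(V;S)\le\eta\log b+\frac{h_2(\eta)}{m}=\eta\log b+O\Big(\eta^2\log\frac1\eta\Big)
\end{equation}
for fixed $b$ and $q$. Thus $\RGP/\eta\to\log b$ as $\eta\to0$. With $\lambda'=\log b/\log(bq)$, the three ratios tend to $\lambda'$, $(1+\lambda')/2$, and $1-1/\log(bq)$. It remains to let $q\to\infty$, to choose $b$ so that $\lambda'\to\lambda$, and to take $\eta$ small enough at each step.
\end{IEEEproof}
\begin{remark}
Inequality \eqref{eq:avg} also limits the region \eqref{eq:sc} on channels that are not degraded. For auxiliaries with any alphabets, $I(V_2;Y_1|V_1)-I(V_2;S|V_1)\le H(Y_1|S)$. The two bounds in \eqref{eq:sc} therefore add up to at most
\[
H(Y_1|S)+I(V_1;Y_1)+I(V_1;Y_2)-2I(V_1;S).
\]
For the staggered readers ($b=1$), this is at most $\eta\log(q/2)+o(\eta)$ as $\eta\to0$, and the same holds with the readers exchanged. The largest value of $2R_0+R_1+R_2$ in $\mathcal C$ is $\eta\log q$ for small $\eta$. For $q=4$, this is asymptotically at least twice what \eqref{eq:sc} allows.
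\end{remark}

\section{Conclusion}
We have bounded the sum rate of every finite-alphabet two-receiver BCSI with noncausal state by means of an auxiliary receiver that switches randomly between the outputs. For a common message, the bound allows at most half of the gap between the single-auxiliary rate and the cooperative capacity to be closed, and this fraction is sharp. For memories with stuck faults, linked readers, and stuck values of full support, the method gives the capacity region when working cells are sufficiently rare, and polar codes achieve it without chaining. At every fault probability in $(0,1)$, it decides whether all these readers can have their single-user capacities together. The full capacity region outside the range \eqref{eq:threshold} remains open in general, as does the case of three or more readers that are not linked.

\end{document}
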